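# No Discount for δ: Optimal Continual Counting with Pure Privacy in $O(\log T)$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson, Pagh, Steiner and Torkamani gave an $\varepsilon$-differentially private algorithm for counting under continual observation with mean squared error about $0.1236\log(T)^3/\varepsilon^2$. It runs in time $O(T)$ and stores $O(\log T)$ real numbers. They observed that it beats the known bound for Gaussian factorization mechanisms when $\delta$ is small. Arkhipov and Kalinin have since lowered the constant to $0.0710$.

We give a pure mechanism that is optimal in error, time and space at once, even when compared with approximately private mechanisms.

First, we show that there is a constant $C_\star<0.0675$ such that, for every $\eta>0$, pure privacy allows leading constant $C_\star+\eta$ at every time step. The algorithm takes expected time $O(T)$ and, with high probability, keeps only $O(\log T)$ *bits* between steps.

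Second, we show that no $(\varepsilon,\delta)$-differentially private mechanism has a leading constant below $C_\star$ when $\delta\le T^{-1+o(1)}$. This holds even for biased, offline mechanisms that only need to be accurate with constant probability on a uniformly random stream. Thus neither the usual choice $\delta\le1/T$ nor an average-case input improves the leading term of the error.

## 1 Introduction

Differential privacy (DP) [10] limits how much the output of a computation can depend on any one person's data. In *continual counting* [6, 11], bits $x_1,\dots,x_T$ arrive one at a time, and after each arrival we must publish an estimate of the number of 1s so far. Equivalently, we release $A_Tx$ online, where $A_T$ is the $T\times T$ lower-triangular matrix of ones.

The standard algorithms factor $A_T=LR$ and publish $L(Rx+z)$. Laplace noise $z$ gives pure $\varepsilon$-DP, and Gaussian noise gives approximate $(\varepsilon,\delta)$-DP. Andersson, Pagh, Steiner and Torkamani [1] used Laplace noise on a $k$-ary tree with subtraction. Their error is below the Gaussian bound of [15] once $\delta=O(T^{-0.92})$.

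That result compares two particular mechanisms. We ask how the *best* pure mechanism compares with the *best* approximate one, and what resources it needs.

### 1.1 Our contributions

We write $\log$ for $\log_2$. Both theorems refer to an absolute constant $C_\star$, defined in Section 2. The first strengthens the main theorem of [1].

**Theorem 1.** *We have $0<C_\star\le 2\ln(2)^3/\pi^2<0.0675$. For every constant $\eta>0$, every $T\ge2$ and every $\varepsilon>0$, there is an unbiased $\varepsilon$-DP algorithm for continual counting in which every output has variance at most*
$$\frac{(C_\star+\eta)\log(T)^3+O(\log(T)^2)}{\varepsilon^2}.$$
*It can be run in time $O(T)$ while storing $O(\log T)$ reals. It can also be run, with exactly the same output distribution, in expected time $O(T)$ with a state that has $O(\log T)$ bits at all times with probability at least $1-1/T$. The hidden constants depend only on $\eta$.*

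The second theorem shows that relaxing the privacy notion and randomizing the input do not improve on this algorithm.

**Theorem 2.** *Fix $\kappa\in(0,1]$ and $0<c<\kappa^3C_\star$. Let $\varepsilon=\varepsilon(T)$ and $\delta=\delta(T)$ satisfy*
$$T^{-o(1)}\le\varepsilon=o(\log T),\qquad 0\le\delta\le T^{-\kappa+o(1)}.$$
*For each $T$, let $\mathcal M:\{0,1\}^T\to\mathbb R^T$ be any $(\varepsilon,\delta)$-DP mechanism, and let $x$ be uniform in $\{0,1\}^T$. Then, as $T\to\infty$,*
$$\Pr\Big[\tfrac1T\|\mathcal M(x)-A_Tx\|_2^2\le c\log(T)^3/\varepsilon^2\Big]\to0 .$$

Taking $\kappa=1$ gives the following.

**Corollary 3.** *Let $\varepsilon$ be as in Theorem 2 and let $\delta\le T^{-1+o(1)}$. The optimal mean squared error of $(\varepsilon,\delta)$-DP continual counting is $(C_\star+o(1))\log(T)^3/\varepsilon^2$. This holds online and offline, and for worst-case and uniformly random inputs.*

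In particular, any leading constant achieved by any mechanism in this regime is also achieved, up to $\eta$, by our pure algorithm in $O(\log T)$ bits.

| Mechanism | Constant in the mean squared error | Time | State |
|---|---|---|---|
| Binary tree [6, 11] | $1$ | $O(T)$ | $O(\log T)$ reals |
| Tree with subtraction [1] | $0.1236$ | $O(T)$ | $O(\log T)$ reals |
| Lifted factorization [2] | $0.0710$ | $O(T\log T)$ | $O(\log T)$ reals |
| Theorem 1 | $C_\star+\eta$, optimal even for $\delta=1/T$ | $O(T)$ expected | $O(\log T)$ bits w.h.p. |

The time bound is clearly optimal, and so is the space bound. Consider the inputs $1^j0^{T-j}$, where $j\le T/2$ is a multiple of $\lceil\sqrt T\rceil$. If the mean squared error is $o(T)$, the average of the second half of the outputs identifies $j$ with probability $1-o(1)$. The state at time $T/2$ therefore needs $\Omega(\log T)$ bits.

We do not determine the numerical value of $C_\star$, and we do not claim that $0.0675$ is tight. That bound does already improve the comparison in [1]. At $\delta=T^{-\kappa}$ the Gaussian bound of [15] is $(4\kappa/\pi^2+o(1))\ln(T)^3/\varepsilon^2$, so the exponent $0.92$ can be replaced by any $\kappa>1/2$.

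### 1.2 Overview of technical ideas

**Trees with optimal block noise.** We use a $k$-ary tree in which the $k$ children of a vertex receive jointly distributed noise. Its law is a nearly optimal solution to the problem of length $k$, and the tree carries its leading constant over to all $T$.

**Storing cubes.** The noise at a vertex has scale about $\log(T)/\varepsilon$. Even after discretizing to integers, it takes about $\log(\log(T)/\varepsilon)$ bits per level. We write the joint law of the children's accumulated noise as a mixture of uniform distributions on dyadic cubes. Given the cube, the children are independent, so the exact noise of the parent can be forgotten. A cube takes $O(1)$ bits on average. The output law does not change, so pure privacy is preserved.

**Removing δ.** An approximately private mechanism yields an integer noise distribution that is nearly stable under the $2n$ shifts caused by changing one of $n$ counts. If $\delta\ll1/n$, some set of short vectors grows by a factor of only about $e^\varepsilon$ when all these shifts are applied once. Pure privacy needs a bound on the growth after any number of shifts, and Plünnecke's inequality supplies one without loss. A little Gaussian noise then extends the guarantee from integer to real shifts. The result is a valid block noise for our tree, so its constant is at least $C_\star$.

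### 1.3 Related work

The closest upper bounds are those of [1] and of Arkhipov and Kalinin [2]. The latter optimize a factorization of fixed size numerically and lift it recursively. They obtain the constant $0.0710$ for mean squared error and $0.0778$ for the largest variance. Recursive lifting also appears in Dvijotham et al. [9]. Our tree applies the same idea to general noise densities, in the spirit of the $K$-norm mechanism of Hardt and Talwar [13].

Bairaktari, Dahl and Larsen [3] and Harrison and Leeman [14] proved lower bounds of the right order. In particular, [14, Theorem 1] shows that for fixed $\varepsilon\le1$ and $0\le\delta\le T^{-\Omega(1)}$, every mechanism has worst-case mean squared error $\Omega(\log(T)^3/\varepsilon^2)$. Pure and approximate privacy were thus known to agree up to a constant factor. Corollary 3 makes that factor $1+o(1)$ when $\delta\le T^{-1+o(1)}$. Whether random inputs are easier was asked in [1] in connection with maximum error. Theorem 2 answers the mean squared error version.

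The usual way to turn approximate into pure privacy mixes the output with a uniform distribution (see [17]). It needs $\delta$ to be below the inverse of the size of the range, which is exponentially small here.

We borrow four tools:

- dyadic decomposition for distributed simulation, from Li and El Gamal [16];
- reduction to input-independent noise by averaging over inputs, from Bhaskara et al. [5];
- Petridis's form of Plünnecke's inequality [18];
- the square root of $A_n$ [4, 12, 15].

## 2 Preliminaries

Two streams are *neighbors* if they differ in one bit. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP [7, 8] if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

Let $a_1,\dots,a_n$ be the columns of $A_n$. For $z\in\mathbb R^n$ put
$$\|z\|=\frac{\|z\|_2}{\sqrt n},\qquad \|z\|_A=\|A_n^{-1}z\|_1=|z_1|+\sum_{i=2}^n|z_i-z_{i-1}| .$$
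Then $\|z\|\le\|z\|_\infty\le\|z\|_A\le2n\|z\|_\infty$. The mean squared error of $\mathcal M$ on $x$ is $\mathbb E\|\mathcal M(x)-A_Tx\|^2$.

**Definition 4.** A probability density $f$ on $\mathbb R^n$ is *admissible* if $f(y)\le e^{\|y-y'\|_A}f(y')$ for all $y,y'$. Its *cost* is $\int\|z\|^2f(z)\,dz$. Let $M_n$ be the infimum of the costs of admissible densities, and let
$$C_\star=\inf_{n\ge2}\frac{M_n}{\log(n)^3}.$$

Admissible densities are positive and continuous, and mixtures of them are admissible. An example is $2^{-n}e^{-\|z\|_A}$, the density of $A_n\xi$ for $\xi\sim\mathsf{Lap}(1)^n$. Its cost is $n+1$.

Arithmetic (including $\exp$ and floor) and drawing a uniform or Laplace variable take unit time. The *state* is everything kept from one time step to the next, apart from read-only parameters. Within a step we also use $O(1)$ real registers.

## 3 Mechanisms

We first choose the noise for one block of $k$ siblings. We then place it in a tree, and finally change what the tree stores.

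### 3.1 Noise for a single block

**Lemma 5.** *For every $\eta>0$ there are $k\ge2$ and an admissible density $f$ on $\mathbb R^k$ such that:*

1. *its cost $\sigma^2$ is at most $(C_\star+\eta)\log(k)^3$;*
2. *$f(z)=f(-z)$ and $f(z)=O(e^{-\|z\|_\infty})$;*
3. *$f$ can be evaluated and sampled in time depending only on $\eta$.*

*Proof.* Choose $k$ and an admissible $f_0$ whose cost is strictly below $(C_\star+\eta)\log(k)^3$. Averaging $f_0(z)$ and $f_0(-z)$, we may assume that $f_0$ is symmetric. For a finite nonempty set $P=-P\subset\mathbb R^k$, define
$$g(z)=\max_{p\in P}f_0(p)e^{-\|z-p\|_A},\qquad \bar g(z)=\sum_{p\in P}f_0(p)e^{-\|z-p\|_A}.$$
The density $g/\!\int\! g$ is symmetric and admissible, and $g\le f_0$. As $P$ increases to a countable dense set, $g$ increases pointwise to $f_0$. By monotone convergence, we can fix $P$ so that $g/\!\int\! g$ still has cost strictly below $(C_\star+\eta)\log(k)^3$.

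To sample, pick $p\in P$ with probability proportional to $f_0(p)$ and set $z=p+A_k\xi$, where $\xi\sim\mathsf{Lap}(1)^k$. Accept $z$ with probability $g(z)/\bar g(z)\ge1/|P|$. After $J$ rejections, return a fresh $A_k\xi$ instead. The output has density
$$f(z)=(1-\pi_J)\frac{g(z)}{\int g}+\pi_J2^{-k}e^{-\|z\|_A},\qquad \pi_J\le(1-1/|P|)^J .$$
For a large enough constant $J$, this density has all the stated properties. ∎

We fix $k$, $f$ and $\sigma^2$ for the rest of Sections 3 and 4.

### 3.2 Trees with block noise

Let $h=\lceil\log_kT\rceil+1$. Take the complete $k$-ary tree of height $h$, with leaves numbered $1,\dots,k^h$ from the left. Write $v_1,\dots,v_k$ for the children of $v$. We place the stream at a random offset $s<k^{h-1}$, which evens out the variance over time. It fits because $s+T\le2k^{h-1}\le k^h$.

> **Algorithm 1** (tree with block noise)
>
> 1. Draw $s$ uniformly from $\{0,\dots,k^{h-1}-1\}$.
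> 2. For each inner vertex $v$, lazily draw an independent $\zeta_v\sim f$.
> 3. Set $Y_{\mathrm{root}}=0$ and $Y_{v_i}=Y_v+(\zeta_v)_i$.
> 4. At time $t$, output $(A_Tx)_t+(h/\varepsilon)Y_u$, where $u$ is leaf $s+t$.

### 3.3 Trees that store cubes

A *dyadic cube of order* $m\ge0$ is a set $c+[0,2^{-m})^k$ with $c\in2^{-m}\mathbb Z^k$. We write it as a product $Q=Q_1\times\dots\times Q_k$. All points of $Q_i$ have the same integer part, which we denote by $\lfloor Q_i\rfloor$.

**Lemma 6.** *There are a constant $\theta>0$ and a randomized procedure $\mathrm{Cube}(\phi)$ that, for any $\phi\in[0,1)$, returns a dyadic cube $Q$ in expected constant time such that:*

1. *a uniform point of $Q$ is distributed as $\phi\mathbf 1+\zeta$, where $\zeta\sim f$;*
2. *$Q$ is encoded in $\ell(Q)$ bits, where $\mathbb E\,e^{\theta\ell(Q)}\le2$.*

*Proof.* Let $F(y)=f(y-\phi\mathbf 1)$. Then $\ln F$ is $2k$-Lipschitz with respect to $\|\cdot\|_\infty$. For $m\ge0$ let
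$$c_m(y)=2^{-m}\lfloor2^my\rfloor,\qquad F_m(y)=F(c_m(y))\,e^{-2k2^{-m}},$$
and let $F_{-1}=0$. Since $\|c_{m+1}(y)-c_m(y)\|_\infty\le2^{-m-1}$ and $\|y-c_m(y)\|_\infty\le2^{-m}$, we have
$$F_m\le F_{m+1},\qquad e^{-4k2^{-m}}F\le F_m\le F. \tag{1}$$

The procedure draws $y=\phi\mathbf 1+\zeta$ and an independent uniform $U\in(0,1)$. It finds the least $m\ge0$ with $UF(y)\le F_m(y)$, and returns the cube of order $m$ that contains $y$.

The joint density of $(m,y)$ is $F_m(y)-F_{m-1}(y)$, which is constant on each cube of order $m$. Hence $y$ is uniform in $Q$ given $Q$. This proves the first claim.

By (1), $\Pr[m>j]\le4k2^{-j}$, which gives the time bound. Encode $m$ and the $k$ signed integer parts in unary, followed by the $km$ fractional bits. Then $\ell(Q)=O(1+m+\|\zeta\|_\infty)$. Both $m$ and $\|\zeta\|_\infty$ have exponential tails, uniformly in $\phi$. The second claim follows by Cauchy–Schwarz for small enough $\theta$. ∎

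> **Algorithm 2** (tree that stores cubes)
>
> Draw $s$ as in Algorithm 1. Set the global integers $N$ and $\mathit{count}$ to $0$, and call $\mathrm{Visit}(\mathrm{root},0)$.
>
> $\mathrm{Visit}(v,\phi)$:
>
> 1. If $v$ is a leaf, add the next input bit to $\mathit{count}$, output $\mathit{count}+(h/\varepsilon)(N+\phi)$, and return.
> 2. Set $Q\leftarrow\mathrm{Cube}(\phi)$ and discard $\phi$.
> 3. For each child $v_i$ whose subtree contains a leaf in $[s+1,s+T]$, from left to right:
>    - draw $\phi'$ uniformly from $Q_i-\lfloor Q_i\rfloor$;
>    - add $\lfloor Q_i\rfloor$ to $N$;
>    - call $\mathrm{Visit}(v_i,\phi')$, keeping no copy of $\phi'$;
>    - subtract $\lfloor Q_i\rfloor$ from $N$.

The computation pauses after each output. At that point no real number needs to be kept.

## 4 Proving Theorem 1

### 4.1 Privacy

**Proposition 7.** *Algorithms 1 and 2 have the same output distribution.*

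*Proof.* Fix $s$. In Algorithm 2, let $Y_v$ be the value of $N+\phi$ when $\mathrm{Visit}(v,\phi)$ is called. Each call uses fresh randomness and restores $N$ before it returns. The noise it generates depends on earlier calls only through $(N,\phi)$.

We may therefore imagine that the values $Y_v$ are generated level by level, including those of skipped vertices. Given all values up to some level, the vectors $(Y_{v_1},\dots,Y_{v_k})$ for different $v$ on that level are independent. Each equals $N\mathbf 1$ plus a uniform point of $\mathrm{Cube}(\phi)$. By Lemma 6 it is distributed as $Y_v\mathbf 1+\zeta$, as in Algorithm 1. ∎

**Lemma 8.** *Both algorithms satisfy $\varepsilon$-DP.*

*Proof.* It suffices to treat Algorithm 1 with $s$ fixed. Let the inputs differ at time $t$. Let $v^1,\dots,v^h$ be the inner vertices on the path to leaf $s+t$, and suppose the path takes child $d_j$ of $v^j$.

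The leaves numbered at least $s+t$ split into $h$ disjoint groups. For $j<h$, group $j$ consists of the leaves below children $d_j+1,\dots,k$ of $v^j$. Group $h$ consists of children $d_h,\dots,k$ of $v^h$. The indicator vector $b_j\in\mathbb R^k$ of these children is zero or a column of $A_k$, so $\|b_j\|_A\le1$.

Adding $(\varepsilon/h)b_j$ to $\zeta_{v^j}$ for every $j$ raises the outputs at times $t,\dots,T$ by exactly $1$ and leaves the others unchanged. This is the effect of changing $x_t$ from $0$ to $1$. By admissibility, the translation changes the joint density of the noise by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$. ∎

### 4.2 Utility

**Lemma 9.** *Every output is unbiased and has variance at most $h^2(h+k)\sigma^2/\varepsilon^2$.*

*Proof.* Use the notation of the previous proof, and let $\sigma_i^2=\mathbb E\,\zeta_i^2$ for $\zeta\sim f$. Thus $\sum_i\sigma_i^2=k\sigma^2$. Given $s$, the noise at time $t$ is $h/\varepsilon$ times a sum of independent centered variables with variances $\sigma_{d_1}^2,\dots,\sigma_{d_h}^2$.

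Since $(s+t-1)\bmod k^{h-1}$ is uniform, each of $d_2,\dots,d_h$ is uniform and contributes $\sigma^2$ in expectation. Finally, $\sigma_{d_1}^2\le k\sigma^2$. ∎

### 4.3 Space and time complexity

**Lemma 10.** *Algorithm 1 runs in time $O(T)$ and stores $O(\log T)$ reals. Algorithm 2 runs in expected time $O(T)$, and with probability at least $1-1/T$ its state never exceeds $O(\log T)$ bits.*

*Proof.* The $T$ leaves in use have $O(T+h)=O(T)$ ancestors. A depth-first traversal handles each of them once, in constant time by Lemma 5 or in expected constant time by Lemma 6. Algorithm 1 only keeps the $O(h)$ values belonging to the current path.

Algorithm 2 keeps $s$, $t$, $\mathit{count}$, $N$, and one child index and one cube per level. Fix $s$ and $t$, and let $\Lambda$ be the total length of the $h$ cubes held at time $t$. Conditioning successively from the root, Lemma 6 gives $\mathbb E\,e^{\theta\Lambda}\le2^h$. Hence
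$$\Pr\big[\Lambda>\theta^{-1}\ln(2^hT^2)\big]\le T^{-2}.$$
By a union bound, $\Lambda=O(\log T)$ at all times with probability at least $1-1/T$. The unary encoding gives $|N|\le\Lambda$, and the remaining variables take $O(\log T)$ bits. ∎

Since $h\le\log(T)/\log(k)+2$, Lemmas 5 and 8–10 prove the algorithmic claims of Theorem 1. They also imply $C_\star>0$. Otherwise, at $\varepsilon=1$, we would get arbitrarily small leading constants, contradicting the $\Omega(\log(T)^3)$ bound of [14]. The upper bound on $C_\star$ is Corollary 14 below.

## 5 Pure vs approximate privacy

We now turn approximately private integer noise into an admissible density. Let $S=\{0,\pm a_1,\dots,\pm a_n\}\subset\mathbb Z^n$. We call a distribution $p$ on $\mathbb Z^n$ *$(\varepsilon,\delta)$-stable* if $p(E)\le e^\varepsilon p(E+b)+\delta$ for all $E\subseteq\mathbb Z^n$ and $b\in S$. Equivalently,
$$\sum_z\big(p(z-b)-e^\varepsilon p(z)\big)_+\le\delta\qquad\text{for all }b\in S. \tag{2}$$

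### 5.1 Removing δ

Write $mS$ for the $m$-fold sumset $S+\dots+S$, with $0S=\{0\}$. We use the following version of Plünnecke's inequality, in which a single subset works for all $m$.

**Lemma 11** (Petridis [18]). *Let $L$ and $S$ be finite nonempty subsets of an abelian group with $|L+S|\le\lambda|L|$. There is a nonempty $X\subseteq L$ such that $|X+mS|\le\lambda^m|X|$ for every $m\ge0$.*

**Lemma 12.** *Let $p$ be $(\varepsilon,\delta)$-stable on $\mathbb Z^n$, with $p(\{z:\|z\|\le r\})\ge\rho>0$. Let $\alpha>0$ satisfy $2n\delta\le\rho\alpha$, and put $\beta=\varepsilon+3\alpha$. Then there is a random vector $Z$ with a $(\beta,0)$-stable distribution such that*
$$\sqrt{\mathbb E\|Z\|^2}\le r+\frac1{\rho\alpha}+\sqrt{\frac{8\beta}{\alpha^3}} .$$

*Proof.* We first find a set of short vectors that grows slowly. Define
$$w(z)=\big(1-\rho\alpha(\|z\|-r)_+\big)_+,\qquad q(z)=p(z)w(z).$$
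Then $\sum_zq(z)\ge\rho$, and $q$ vanishes outside the ball of radius $r+1/(\rho\alpha)$. For $b\in S$ we have $\|b\|\le1$, so $w(z-b)\le w(z)+\rho\alpha$. Together with $w\le1$, this gives
$$\max_{b\in S}q(z-b)\le e^\varepsilon p(z)\big(w(z)+\rho\alpha\big)+\sum_{b\in S\setminus\{0\}}\big(p(z-b)-e^\varepsilon p(z)\big)_+ .$$
Summing over $z$ and using (2), we get
$$\sum_z\max_{b\in S}q(z-b)\le e^\varepsilon\sum_zq(z)+e^\varepsilon\rho\alpha+2n\delta\le e^{\varepsilon+2\alpha}\sum_zq(z).$$
In terms of the level sets $L_u=\{z:q(z)>u\}$, this says
$$\int_0^\infty|L_u+S|\,du\le e^{\beta-\alpha}\int_0^\infty|L_u|\,du .$$
Hence some nonempty $L_u$ satisfies $|L_u+S|\le e^{\beta-\alpha}|L_u|$. Lemma 11 gives a nonempty $X\subseteq L_u$ with
$$|X+mS|\le e^{(\beta-\alpha)m}|X|\qquad\text{for all }m\ge0. \tag{3}$$

Next we build the noise around $X$. For $z\in\mathbb Z^n$ let $d(z)=\min_{y\in X}\|z-y\|_A$. The $a_i$ form a basis of $\mathbb Z^n$ and $0\in S$, so $d$ is integer-valued and $\{d\le m\}=X+mS$. Put $\nu=\beta-\alpha/2$. By (3),
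$$\sum_ze^{-\nu d(z)}=(1-e^{-\nu})\sum_{m\ge0}e^{-\nu m}|X+mS|\le\frac{1-e^{-\nu}}{1-e^{-\alpha/2}}|X|\le\frac{2\beta}{\alpha}|X|. \tag{4}$$
The last step uses that $(1-e^{-u})/u$ is decreasing and that $\alpha/2\le\nu\le\beta$.

Let $\Pr[Z=z]$ be proportional to $e^{-\beta d(z)}$. The normalizing sum is finite by (4), and it is at least $|X|$. Since $|d(z+b)-d(z)|\le1$ for $b\in S$, this distribution is $(\beta,0)$-stable.

By (4), $\mathbb E\,e^{\alpha d(Z)/2}\le2\beta/\alpha$. As $u^2\le e^u$ for $u\ge0$, it follows that $\mathbb E\,d(Z)^2\le8\beta/\alpha^3$. Finally, $\|Z\|\le r+1/(\rho\alpha)+d(Z)$, and Minkowski's inequality finishes the proof. ∎

### 5.2 From integer shifts to real shifts

Stability concerns only integer shifts, whereas Lemma 8 shifts the noise by the small amount $\varepsilon/h$. The next lemma closes this gap.

**Lemma 13.** *Let $Z$ have a $(\beta,0)$-stable distribution on $\mathbb Z^n$, and let $\Gamma_n=1+(1+\ln n)/\pi$. For every $\mu>0$,*
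$$M_n\le(\beta+\mu)^2\Big(\mathbb E\|Z\|^2+\frac{\Gamma_n^2}{2\mu}\Big).$$

*Proof.* Let $R$ be the lower-triangular Toeplitz matrix whose $j$th subdiagonal is $\binom{2j}{j}4^{-j}$. These are the Taylor coefficients of $(1-u)^{-1/2}$, so $R^2=A_n$. Since $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$ for $j\ge1$, every row and column of $R$ has squared Euclidean norm at most $\Gamma_n$.

Put $\tau^2=\Gamma_n/(2\mu)$, and let $G\sim\mathcal N(0,\tau^2RR^\top)$ be independent of $Z$. Then
$$\mathbb E\|Z+G\|^2\le\mathbb E\|Z\|^2+\frac{\Gamma_n^2}{2\mu}.$$
If $p$ is the law of $Z$, the density of $Z+G$ is
$$F(y)=\sum_zp(z)\varphi(y-z),\qquad \varphi(y)\propto\exp\Big(-\frac{\|R^{-1}y\|_2^2}{2\tau^2}\Big).$$

Fix $y\in\mathbb R^n$ and $b=\pm a_i$. Stability gives $F(y+b)\le e^\beta F(y)$. The vector $R^{-1}b$ is, up to sign, a column of $R$. So $\ln\varphi(y+ub-z)$ is a quadratic in $u$ with leading coefficient at least $-\mu$. Sums of log-convex functions are log-convex, and therefore
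$$\psi(u)=\ln F(y+ub)+\mu u^2$$
is convex. For $u\in[0,1]$ this gives
$$\ln F(y+ub)-\ln F(y)\le\psi(u)-\psi(0)\le u\big(\psi(1)-\psi(0)\big)\le u(\beta+\mu).$$

Any $y'-y$ is a sum of finitely many such steps whose coefficients $u$ add up to $\|y'-y\|_A$. Hence $\ln F$ is $(\beta+\mu)$-Lipschitz with respect to $\|\cdot\|_A$. It follows that $(\beta+\mu)(Z+G)$ has an admissible density, and its cost is at most the stated bound. ∎

**Corollary 14.** $C_\star\le2\ln(2)^3/\pi^2<0.0675$.

*Proof.* Let $n\ge2$ and $Z=A_n\xi$, where the $\xi_i$ are independent integers with $\Pr[\xi_i=j]\propto n^{-|j|}$. The law of $Z$ is $(\ln n,0)$-stable. Each $\xi_i$ has variance $2n/(n-1)^2\le8/n$, so $\mathbb E\|Z\|^2\le8$. Lemma 13 with $\beta=\mu=\ln n$ gives
$$M_n\le32\ln(n)^2+2\Gamma_n^2\ln n=\Big(\frac2{\pi^2}+o(1)\Big)\ln(n)^3 .$$
Divide by $\log(n)^3$ and let $n\to\infty$. ∎

This completes the proof of Theorem 1.

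## 6 Lower bound on random inputs

It remains to extract stable noise from an arbitrary mechanism. We use the fact that the number of 1s in a long random block has a nearly shift-invariant distribution.

**Lemma 15.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, and suppose that $\Pr[\|\mathcal M(x)-A_Tx\|\le r_0]\ge\rho_0$ for uniform $x$. Let $n\ge1$ be such that $B=\lfloor T/(n+1)\rfloor\ge256$, and let $\gamma\in(0,1)$. Put*
$$\varepsilon'=\varepsilon+12B^{-1/4},\qquad \delta'=\delta+2e^{-2\sqrt B},\qquad r=(1+\gamma)\sqrt{\frac T{nB}}\,r_0+1 .$$
*Then some $(\varepsilon',\delta')$-stable distribution on $\mathbb Z^n$ gives mass at least $\gamma\rho_0/2$ to $\{z:\|z\|\le r\}$.*

*Proof.* Draw $s$ uniformly from $\{0,\dots,B-1\}$, independently of everything else. For $i=1,\dots,n$ let
$$t_i=s+iB,\qquad Z_i=\lfloor\mathcal M(x)_{t_i}\rfloor-(A_Tx)_{t_i}.$$
We show that the law of $Z$, over $s$, $x$ and the coins of $\mathcal M$, has both properties.

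*Accuracy.* Condition on an error vector $e=\mathcal M(x)-A_Tx$ with $\|e\|\le r_0$. As $s$ and $i$ vary, the times $s+iB$ are distinct elements of $[1,T]$. Therefore
$$\mathbb E_s\|(e_{t_1},\dots,e_{t_n})\|^2\le\frac{T}{nB}r_0^2 .$$
Rounding changes this norm by at most $1$. By Markov's inequality, $\|Z\|\le r$ with conditional probability at least $1-(1+\gamma)^{-2}\ge\gamma/2$.

*Stability.* Fix $s$, an index $i$, a sign $\omega\in\{-1,1\}$ and a set $E\subseteq\mathbb Z^n$. Let $W\sim\mathrm{Bin}(B,1/2)$ be the number of 1s of $x$ in the block $(t_i-B,t_i]$. Call $j$ *typical* if $|j-B/2|\le B^{3/4}$. Since $B\ge256$, a typical $j$ lies in $[B/4,3B/4]$.

Take $x$ uniform given $W=j$, for a typical $j$. Obtain $x'$ by flipping a uniformly chosen 1 of the block if $\omega=1$, and a uniformly chosen 0 if $\omega=-1$. Then $x'$ is a neighbor of $x$, and it is uniform given $W=j-\omega$. Its prefix sums at $t_1,\dots,t_n$ are those of $x$ minus $\omega a_i$. Applying privacy to each pair $(x,x')$ and averaging gives
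$$\Pr[Z\in E\mid W=j]\le e^\varepsilon\Pr[Z\in E+\omega a_i\mid W=j-\omega]+\delta .$$
For typical $j$ we also have
$$\frac{\Pr[W=j]}{\Pr[W=j-\omega]}\le\frac{B/2+B^{3/4}+1}{B/2-B^{3/4}}\le1+12B^{-1/4}.$$
By Hoeffding's inequality, $W$ is atypical with probability at most $2e^{-2\sqrt B}$. Multiplying by $\Pr[W=j]$, summing over $j$ and averaging over $s$, we obtain
$$\Pr[Z\in E]\le e^{\varepsilon'}\Pr[Z\in E+\omega a_i]+\delta' .\qquad∎$$

*Proof of Theorem 2.* Suppose that the probability in the theorem is at least a constant $\rho_0>0$ for infinitely many $T$, and restrict attention to those $T$. Fix $0<\kappa'<\kappa$ and $\gamma\in(0,1)$. Set
$$n=\lfloor T^{\kappa'}\rfloor,\qquad r_0=\sqrt{c\log(T)^3}/\varepsilon,\qquad \rho=\gamma\rho_0/2 .$$
Hidden constants below may depend on $\gamma$ and $\rho_0$.

Apply Lemma 15. Here $B=T^{1-\kappa'+o(1)}$ and $T/(nB)\to1$. Both $B^{-1/4}$ and $n\delta'$ are at most $T^{-\Omega(1)}$, while $\varepsilon\ge T^{-o(1)}$. For large $T$ we therefore have
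$$\varepsilon'\le(1+\gamma)\varepsilon,\qquad 2n\delta'\le\rho\gamma\varepsilon .$$

Lemma 12 with $\alpha=\gamma\varepsilon$ now gives a $(\beta,0)$-stable $Z$ with $\beta\le(1+4\gamma)\varepsilon$ and
$$\sqrt{\mathbb E\|Z\|^2}\le(1+\gamma+o(1))r_0+1+O(1/\varepsilon)=(1+\gamma+o(1))r_0 .$$

Lemma 13 with $\mu=\gamma\varepsilon$, together with the definition of $C_\star$, yields
$$C_\star\log(n)^3\le M_n\le(1+5\gamma)^2\Big((1+\gamma+o(1))^2c\log(T)^3+O(\varepsilon\log(T)^2)\Big).$$
Divide by $\log(T)^3$ and use $\varepsilon=o(\log T)$. In the limit,
$$\kappa'^3C_\star\le(1+5\gamma)^2(1+\gamma)^2c .$$
Letting $\gamma\to0$ and $\kappa'\to\kappa$ gives $\kappa^3C_\star\le c$, a contradiction. ∎

*Proof of Corollary 3.* Theorem 2 with $\kappa=1$ bounds the expected error of every offline mechanism on a uniform input from below, and hence also its worst-case error. Theorem 1 gives a matching online upper bound on every input, since $\eta$ is arbitrary. ∎

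## 7 Discussion

For $\delta\le1/T$, a pure mechanism that keeps $O(\log T)$ bits comes within any fixed factor $1+\eta$ of the error of the best approximate mechanism with unlimited resources.

Some restrictions on the parameters in Corollary 3 are necessary. At $\varepsilon=\ln T$, the integer noise in Corollary 14 has error at most $8$, so the condition $\varepsilon=o(\log T)$ cannot be relaxed to $\varepsilon=O(\log T)$. For fixed $\varepsilon<1$ and $\delta=T^{-\kappa}$ with a small enough constant $\kappa$, the Gaussian mechanism of [15] beats every pure mechanism. Finding the exponent at which approximate privacy starts to help is open.

Our mechanism is asymptotic in nature. We give no bound on the block size $k$ in terms of $\eta$, and we expect the tree of [1] to remain the more practical choice. The numerical value of $C_\star$ is also open. Theorem 2 may help here, since it shows that an upper bound can be proved with any convenient $(\varepsilon,1/T)$-DP mechanism, analyzed on random inputs only.
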